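# Width-Free Certified Unlearning from Weight Proximity, and a Nearly Matching Barrier under LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-wise noisy fine-tuning certifies unlearning from a bound $\Delta$ on the distance between the trained and retrained weights. We ask how large $\Delta$ can be before every efficient method with such a certificate loses its accuracy. Consider fully connected networks with $h$ neurons, $L$ layers, $c$ outputs and all-layer margin $m$. Let the layers after the first have total Frobenius norm at most $B\ge m$, and put $R=LB^2/m^2+c$. For $\varepsilon\le1$ and $\delta\le\varepsilon/400$, we locate the worst-case threshold near

$$\Delta^\star=\frac{\varepsilon m}{\sqrt{\min\{h,\ \varepsilon R/\delta\}}}.$$

Gaussian noise attains the first branch up to a factor $O(\sqrt{\log(1/\delta)})$. A new linear-time, data-free algorithm attains the second, width-free branch up to a constant, for arbitrary inputs and activations.

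Conversely, assume that learning with errors (LWE) is hard, fix $\eta>0$, and let $R\ge h^\eta$ and $\Delta\ge h^\eta\Delta^\star$. Then every polynomial-time method certified from proximity falls to chance accuracy on some ReLU network with two hidden layers, even with full access to the weights and data. Under subexponential LWE, $h^\eta$ improves to $\operatorname{polylog}h$.

## 1 Introduction

Certified unlearning asks for a model that is statistically indistinguishable from one that never saw the deleted data. For neural networks, noisy fine-tuning (NFT) [1] gives such a certificate with no assumption on the loss, but its noise can ruin the model.

Dolgova and Stich [2] propose two remedies. They calibrate the noise to the distance $\Delta(\rho)$ between the trained and retrained weights, and they inject it into one orthogonal block at a time. They prove a certificate and support the gain in accuracy by experiments. They also prove a lower bound on the noise, and point out that it constrains only their analysis.

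This leaves the main question open: **when is proximity of the weights enough to unlearn efficiently without losing accuracy?** A lower bound must handle algorithms that read the weights, change the architecture and fine-tune on the retained data. An upper bound must explain how a wide network can survive the noise.

We give nearly matching bounds for fully connected networks, for $\varepsilon\le1$ and $\delta\le\varepsilon/400$. In the notation of the abstract, our contributions are as follows.

- **Method.** We sample a small subnetwork, by a rule that is stable in Hellinger distance, and add noise only inside it. The algorithm reads no data and runs in linear time.
- **Certification and accuracy.** The method is certified for $\Delta$ up to order $\alpha m\sqrt{\varepsilon\delta/R}$, and it keeps each prediction of margin $m$ with probability $1-\alpha$ (Theorem 4.1). The bound involves no hidden width, input dimension or product of layer norms.
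- **Lower bound.** Under LWE, no efficient method improves on $\Delta^\star$ by a factor $h^\eta$, already for two hidden layers and any $R\ge h^\eta$ (Theorem 3.3). So on this class, a width-free guarantee must depend polynomially on $\delta$. For $\varepsilon=1$, the bound also holds for one fixed, publicly known learner that runs in superpolynomial time (Theorem 3.4).
- **Rényi bottleneck.** Under the same conditions, an efficient method with a Rényi certificate of fixed order and budget $O(\log h)$ collapses once $\Delta\ge h^\eta m/\sqrt h$ (Theorem 3.2). This covers every block schedule certified in that way, with any efficient fine-tuning afterwards.

In summary, isotropic noise is nearly optimal in the worst case until the number of neurons reaches about $\varepsilon R/\delta$. Beyond that point, further width costs nothing.

## 2 Preliminaries and Problem Statement

**Setup.** A learner $\mathcal A$ maps a dataset $\mathcal D$ to parameters $\hat{\mathbf x}\in\mathbb R^d$. A request is a pair $(\mathcal D,\mathcal D_f)$ with $\mathcal D_f\subseteq\mathcal D$, possibly empty. We write $\mathcal D_r=\mathcal D\setminus\mathcal D_f$. Two laws are $(\varepsilon,\delta)$-close if $P(O)\le e^\varepsilon P'(O)+\delta$ for every event $O$, and the same holds with $P$ and $P'$ exchanged.

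**Definition 2.1 ($(\varepsilon,\delta)$-unlearning [1]).** $\mathcal U$ is an $(\varepsilon,\delta)$-unlearning algorithm for $\mathcal A$ if there is an algorithm $\bar{\mathcal A}$ such that $\mathcal U(\mathcal A(\mathcal D),\mathcal D,\mathcal D_f)$ and $\bar{\mathcal A}(\mathcal D_r)$ are $(\varepsilon,\delta)$-close for every request.

**Networks.** The parameters $\mathbf x=(W_1,\dots,W_L)$, with $L\ge2$, carry the Euclidean norm. On input $z$ the network computes

$$a_0=z,\qquad a_l=\phi_l(W_la_{l-1}),\qquad f_{\mathbf x}(z)=a_L\in\mathbb R^c.$$

Each $\phi_l$ is measurable and acts coordinatewise, and $\phi_L$ is the identity. The predicted label is the argmax of the output, or its sign if $c=1$. The network has at most $h$ hidden and output neurons in total. Define

$$\Theta_B=\Big\{\mathbf x:\ \sum_{l\ge2}\|W_l\|_F^2\le B^2\Big\}.$$

With $B=C_0$, this set contains the clipping ball of [1, 2].

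**Definition 2.2 (Proximity).** Following [2], a learner has *discrepancy* $\Delta(\rho)$ if, for every request, some coupling gives $\|\mathcal A(\mathcal D)-\mathcal A(\mathcal D_r)\|\le\Delta(\rho)$ with probability at least $1-\rho$. We call $\mathcal U$ *$(\varepsilon,\delta)$-certified at radius $\Delta$* if it is an $(\varepsilon,\delta)$-unlearning algorithm for every learner with values in $\Theta_B$ and $\Delta(0)\le\Delta$.

**Definition 2.3 (Margin).** The margin of $\mathbf x$ on an example $(z,y)$ is the infimum of $\|\mathbf e\|$ over all $\mathbf e$ such that $f_{\mathbf x+\mathbf e}$ misclassifies $(z,y)$.

This is the all-layer margin of Wei and Ma [3], with perturbations at the linear layers. The following observation connects the two descriptions.

**Lemma 2.4.** *Let $\bar a_0=z$ and $\bar a_l=\phi_l(W_l\bar a_{l-1}+e_l)$, where $e_l=0$ whenever $\bar a_{l-1}=0$. Then $\bar a_L=f_{\mathbf x+\mathbf e}(z)$ for some $\mathbf e$ with $\|\mathbf e\|^2=\sum_l\|e_l\|^2/\|\bar a_{l-1}\|^2$, where $0/0=0$.*

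*Proof.* Add $e_l\bar a_{l-1}^\top/\|\bar a_{l-1}\|^2$ to $W_l$. ∎

Throughout, we fix $B\ge m>0$ and set

$$R=\frac{LB^2}{m^2}+c,\qquad d_{\rm eff}=\min\Big\{h,\frac{\varepsilon R}{\delta}\Big\},\qquad \Delta^\star=\frac{\varepsilon m}{\sqrt{d_{\rm eff}}}.$$

**Efficiency.** An unlearner with unlimited time could learn again from $\mathcal D_r$, so our lower bounds are computational. They concern $h\to\infty$. *Efficient* means computed by randomized circuits of size $\operatorname{poly}(h)$, and *negligible* means $h^{-\omega(1)}$. The other parameters may depend on $h$ and have $\operatorname{poly}(h)$ bits. The unlearner may output any classifier, encoded as a circuit.

**Assumption 2.5 (LWE in dimension $\lambda$ [4]).** Let $\lambda=\lambda(h)\ge\log h$ be an integer. There are a prime $Q\in[\lambda^2,2\lambda^2]$ and an efficiently samplable law $\chi$ on the integers in $(-Q/16,Q/16)$ with the following property. Let $\mathbf k\in\mathbb Z_Q^\lambda$ be uniform. Then $\operatorname{poly}(h)$ samples $(r,\langle\mathbf k,r\rangle+\zeta\bmod Q)$, with $r$ uniform and $\zeta\sim\chi$, cannot be efficiently distinguished from uniform with non-negligible advantage.

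Standard LWE, against non-uniform adversaries, allows $\lambda$ to be any fixed positive power of $h$. Subexponential LWE allows $\lambda=\operatorname{polylog}h$.

## 3 Algorithm Motivation

We first determine what isotropic noise achieves. We then prove lower bounds that show what a better algorithm must look like.

### 3.1 Rényi certificates pay for width

Noise of scale $\sigma$ has norm about $\sigma\sqrt d$. A single prediction, however, is affected only as much as by a perturbation of norm $\sigma\sqrt h$. This effect is familiar from PAC-Bayes bounds [5].

**Proposition 3.1 (Gaussian baseline).** *Let $\varepsilon\in(0,1]$ and $\alpha,\delta\in(0,1)$. Release $\hat{\mathbf x}+\mathcal N(0,\sigma^2I_d)$ with $\sigma^2=\alpha m^2/h$. Each example of margin at least $m$ is then misclassified with probability at most $\alpha$. The release is $(\varepsilon,\delta)$-certified at radius $\varepsilon m\sqrt{\alpha/(2h\ln(1.25/\delta))}$.*

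*Proof.* The certificate is that of the Gaussian mechanism [6, Theorem A.1]. For accuracy, apply Lemma 2.4 with $e_l=\sigma Z_l\bar a_{l-1}$, where $\sigma Z_l$ is the noise in layer $l$. Since $Z_l$ is independent of $\bar a_{l-1}$, we get $\mathbb E\|\mathbf e\|^2\le\sigma^2h=\alpha m^2$. Markov's inequality finishes the proof. ∎

**Setting of the lower bounds.** The next three theorems share these conditions:

- Assumption 2.5 holds and $h$ is sufficiently large.
- The architecture has $h$ inputs, two hidden ReLU layers of width $\lfloor(h-1)/2\rfloor$, and one output.
- $\min\{R,h\}\ge\lambda^C$, where $C$ is an absolute constant.

Fix any sizes $1\le n_f\le n\le\operatorname{poly}(h)$. We say that $\mathcal U$ *collapses with probability $p$* if there are a random binary task $\mathcal P$ and a random network $\mathbf x\in\Theta_B$ such that:

1. $\mathbf x$ has margin at least $m$ on all but a negligible fraction of $\mathcal P$.
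2. If $\mathcal D\sim\mathcal P^n$ and $\mathcal D_f$ consists of its first $n_f$ points, then with probability at least $p$ the classifier $\mathcal U(\mathbf x,\mathcal D,\mathcal D_f)$ has accuracy at most $1/2+1/h$ on $\mathcal P$.

**Theorem 3.2 (Rényi bottleneck).** *Fix an order $q>1$ and let $\Delta\ge\lambda^Cm/\sqrt h$. Suppose that $\mathcal U$ is efficient and that*

$$D_q\big(\mathcal U(\mathbf v,\mathcal D,\mathcal D_f)\,\big\|\,\mathcal U(\mathbf v',\mathcal D_r,\varnothing)\big)\le\varepsilon^{\text{rényi}}=O(\log h)$$

*for all requests and all $\mathbf v,\mathbf v'\in\Theta_B$ with $\|\mathbf v-\mathbf v'\|\le\Delta$. Then $\mathcal U$ collapses with all but negligible probability.*

**Interpretation.** The certificates of NFT and Block-wise NFT are Rényi bounds of this form, and fine-tuning on $\mathcal D_r$ preserves them. At such budgets, no choice of blocks, clipping or fine-tuning removes the factor $\sqrt h$ in the worst case. This is compatible with the gains reported in [2] on particular tasks.

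### 3.2 The limit of every proximity certificate

An $(\varepsilon,\delta)$ certificate, unlike a Rényi certificate, tolerates a rare complete disclosure. The next theorem bounds how much this can help.

**Theorem 3.3 (Collapse above the threshold).** *Let $0<\varepsilon\le1$, $0<\delta\le\varepsilon/400$ and $\Delta\ge\lambda^C\Delta^\star$. Every efficient $\mathcal U$ that is $(\varepsilon,\delta)$-certified at radius $\Delta$ collapses with probability at least $0.9$.*

The thought experiment in [2] concerns certificates that ignore how the model was trained. Our obstacle persists when the learner is known.

**Theorem 3.4 (A fixed learner).** *Let $\varepsilon=1$, $0<\delta\le1/400$ and $\Delta\ge\lambda^C\Delta^\star$. There are a deterministic superpolynomial-time learner $\mathcal A^*$ with values in $\Theta_B$, a random task $\mathcal P$, and a random request with $|\mathcal D_f|=1$, such that:*

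1. *Except with negligible probability, the trained and retrained networks are within distance $\Delta$, and both have margin at least $m$ on all but a negligible fraction of $\mathcal P$.*
2. *Let $\mathcal U$ be efficient, possibly designed for $\mathcal A^*$. If it satisfies Definition 2.1 for $\mathcal A^*$ on all requests of discrepancy at most $\Delta$, then with probability at least $0.9$ its output on this request has accuracy at most $1/2+1/h$.*

All three proofs are in Appendix B.

**Intuition.** The hard network stores $NJ$ decryption keys, in $N\approx R$ groups of $J$ interchangeable keys. Any accurate classifier must use more than $N/2$ keys, so some key survives unlearning with probability about $1/J$.

Erasing one key moves the weights by only about $m/\sqrt{NJ}$, and an erased key cannot be relearned efficiently. If that distance is at most $\Delta/\varepsilon$, the certificate lets each key survive with probability only $O(\delta/\varepsilon)$. The two requirements conflict for $J$ up to order $\varepsilon/\delta$.

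**Implication.** For larger $J$, the construction leaves one way out: release a small random part of the network and discard the rest. We now show that this works for every network in $\Theta_B$.

## 4 Algorithm

### 4.1 Sampled subspace noise injection

We keep each neuron with probability roughly proportional to the squared norm of its outgoing weights, and rescale the survivors. Exact proportionality would reveal that norm through the rescaling factor. We therefore round the rate randomly to a power of four.

For $t\ge0$, draw a *rate* $p$ as follows.

- If $t=0$, set $p=0$. If $t\ge1$, set $p=1$.
- Otherwise write $t=2^{-k-\theta}$, with $k\ge0$ an integer and $\theta\in[0,1)$. Set $p=4^{-k}$ with probability $\cos^2(\pi\theta/2)$, and $p=4^{-k-1}$ otherwise.

Given $p$, the *mask* $\xi$ equals $1/p$ with probability $p$, and $0$ otherwise. Let $\nu_t$ be the law of $\xi$. By construction,

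$$p\le4t^2\quad\text{always},\qquad\qquad t^2(1/p-1)\le4\quad\text{if }t>0.\tag{1}$$

> **Algorithm 1: Sampled subspace noise injection**
>
> **Require:** a model $\hat{\mathbf x}=(W_1,\dots,W_L)$ and scales $\tau,\sigma>0$.
>
> 1. For each neuron $j$ in each hidden layer $l$, set $t_j=\|W_{l+1}[:,j]\|/\tau$ and draw $(p_j,\xi_j)$ independently. For input and output neurons, set $p_j=\xi_j=1$.
> 2. Set $Y_l[j,i]=\sqrt{\xi_j\xi_i}\,W_l[j,i]+\sigma Z_l[j,i]$, with independent standard Gaussians $Z_l[j,i]$.
> 3. Release $\tilde W_l[j,i]=\sqrt{\xi_i/\xi_j}\,Y_l[j,i]$ if $\xi_j>0$, and $\tilde W_l[j,i]=0$ otherwise.

Any further fine-tuning on $\mathcal D_r$ preserves the certificate.

### 4.2 Theoretical guarantees

**Theorem 4.1 (Width-free unlearning).** *Let $\varepsilon\in(0,1]$ and $\alpha,\delta\in(0,1)$. Run Algorithm 1 with $\tau^2=\alpha m^2/(8L)$ and $\sigma=\alpha m/(8\sqrt R)$. It takes $O(d)$ real-number operations, and:*

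1. *It is an $(\varepsilon,\delta+\rho)$-unlearning algorithm for every learner with*
$$\Delta(\rho)\le\frac{\alpha m}{32}\sqrt{\frac{\varepsilon\delta}{R}}.$$
2. *If $\hat{\mathbf x}\in\Theta_B$, each example on which $\hat{\mathbf x}$ has margin at least $m$ is misclassified with probability at most $\alpha$.*
3. *If $\hat{\mathbf x}\in\Theta_B$, at most $32R/\alpha$ hidden neurons are kept in expectation.*

On any distribution, the expected error is therefore at most $\alpha$ plus the fraction of examples with margin below $m$.

For constant $\alpha$, the better of Proposition 3.1 and Theorem 4.1 reaches radius $\Omega(\Delta^\star/\sqrt{\log(2/\delta)})$. In the setting of Theorem 3.3, this is optimal up to a factor $O(\lambda^C\sqrt{\log(1/\delta)})$.

### 4.3 Proof of Theorem 4.1

Let $H(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$ be the Hellinger distance. It is a metric, it does not increase under post-processing, and its square is subadditive over products.

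**Lemma 4.2 (Stable masks).** *$H(\nu_t,\nu_{t'})\le6.5\,|t-t'|$ for all $t,t'\ge0$.*

*Proof.* The curve $t\mapsto\sqrt{\nu_t}\in\ell_2$ is continuous on $[0,\infty)$ and constant for $t\ge1$. It suffices to bound its speed on each interval $(2^{-k-1},2^{-k})$.

Put $\varphi=\pi\theta/2$. The nonzero coordinates of the curve are

$$w=(2^{-k}\cos\varphi,\ 2^{-k-1}\sin\varphi),\qquad w_0=\sqrt{1-\|w\|^2}.$$

We have $\|dw/d\varphi\|\le2^{-k}$. If $k\ge1$, then $\|w\|\le1/2\le w_0$, so $|dw_0/d\varphi|\le2^{-k}$. If $k=0$, then $w_0=\frac{\sqrt3}{2}\sin\varphi$ and the same bound holds. Finally, $|d\varphi/dt|=\pi/(2t\ln2)\le2^k\pi/\ln2$. The speed is thus at most $\sqrt2\,\pi/\ln2<6.5$. ∎

**Lemma 4.3 (Stable release).** *For any $\mathbf x,\mathbf x'\in\mathbb R^d$, the output laws of Algorithm 1 are within Hellinger distance $\big(\frac{6.5}{\tau}+\frac1{2\sigma}\big)\|\mathbf x-\mathbf x'\|$.*

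*Proof.* The output is a function of $(\xi,Y)$. Let $\mu_{\mathbf v,\mathbf w}$ be the law of this pair when step 1 uses $\mathbf v$ and step 2 uses $\mathbf w$.

First change the weights in step 2. Two Gaussians with covariance $\sigma^2I$ and means at distance $\beta$ have $H^2=2(1-e^{-\beta^2/8\sigma^2})\le\beta^2/(4\sigma^2)$. Masks in different layers are independent and have mean at most one. Hence

$$H^2(\mu_{\mathbf x,\mathbf x},\mu_{\mathbf x,\mathbf x'})\le\frac1{4\sigma^2}\sum_{l,j,i}\mathbb E[\xi_j\xi_i]\,(W_l-W_l')[j,i]^2\le\frac{\|\mathbf x-\mathbf x'\|^2}{4\sigma^2}.$$

Next change the weights in step 1. The law of $Y$ given $\xi$ is now the same on both sides, so Lemma 4.2 gives

$$H^2(\mu_{\mathbf x,\mathbf x'},\mu_{\mathbf x',\mathbf x'})\le6.5^2\sum_j(t_j-t_j')^2\le\frac{6.5^2}{\tau^2}\|\mathbf x-\mathbf x'\|^2.$$

The triangle inequality completes the proof. ∎

The released weights may be far from the original ones. On any one input, however, they act like a small perturbation.

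**Lemma 4.4 (Effective perturbation).** *Let $\tilde{\mathbf x}$ be the output of Algorithm 1 on $\mathbf x\in\Theta_B$. For every input $z$ there is a random $\mathbf e$ with $f_{\tilde{\mathbf x}}(z)=f_{\mathbf x+\mathbf e}(z)$ and*

$$\mathbb E\|\mathbf e\|^2\le4L\tau^2+\sigma^2\Big(\frac{4B^2}{\tau^2}+c\Big).$$

*Proof.* We assign an activation to every neuron, including the discarded ones. Let $\bar a_0=z$ and $\bar a_l=\phi_l(W_l\bar a_{l-1}+e_l)$, where

$$e_l[j]=\sum_iW_l[j,i]\,(\xi_i-1)\,\bar a_{l-1}[i]+\sigma\sqrt{p_j}\sum_iZ_l[j,i]\sqrt{\xi_i}\;\bar a_{l-1}[i].$$

If $j$ is kept, then $p_j=1/\xi_j$, so its pre-activation equals $\sum_i\tilde W_l[j,i]\bar a_{l-1}[i]$. Only kept neurons $i$ contribute to this sum. By induction, $\bar a_l$ agrees with the released network on all kept neurons. In particular, $\bar a_L=f_{\tilde{\mathbf x}}(z)$.

Condition on all rates, on the masks of layers up to $l-2$, and on $Z_1,\dots,Z_{l-1}$. This determines $\bar a_{l-1}$. The masks of layer $l-1$ and the entries of $Z_l$ remain independent. A mask with $p_i>0$ has mean $1$ and variance $1/p_i-1$, while $p_i=0$ implies $W_l[:,i]=0$. All cross terms vanish, so the conditional expectation of $\|e_l\|^2$ is at most

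$$\sum_{i:\,p_i>0}\|W_l[:,i]\|^2\Big(\frac1{p_i}-1\Big)\bar a_{l-1}[i]^2+\sigma^2\|\bar a_{l-1}\|^2\sum_{j\in\text{layer }l}p_j.$$

By (1), the first sum is at most $4\tau^2\|\bar a_{l-1}\|^2$; for $l=1$ it is zero. Also by (1), the rates of all hidden neurons sum to at most $4B^2/\tau^2$. Divide by $\|\bar a_{l-1}\|^2$, sum over $l$, and apply Lemma 2.4. ∎

*Proof of Theorem 4.1.* Our parameters satisfy $4L\tau^2=\alpha m^2/2$ and $4B^2/\tau^2+c\le32R/\alpha$. The second inequality gives part 3. Lemma 4.4 then yields $\mathbb E\|\mathbf e\|^2\le\alpha m^2$, and Markov's inequality gives part 2.

For part 1, note that $\tau/\sigma=\sqrt{8R/(\alpha L)}\ge\sqrt8$ and $\Delta(\rho)\le\sigma\sqrt{\varepsilon\delta}/4$. By Lemma 4.3, two models within distance $\Delta(\rho)$ have output laws $P,P'$ with

$$H^2(P,P')\le\frac{9\Delta(\rho)^2}{\sigma^2}\le\frac9{16}\varepsilon\delta\le(1-e^{-\varepsilon})\delta.$$

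For $a,b\ge0$, Cauchy–Schwarz gives $a\le e^\varepsilon b+(\sqrt a-\sqrt b)^2/(1-e^{-\varepsilon})$. Apply this to the two densities and integrate over any event. It follows that $P$ and $P'$ are $(\varepsilon,\delta)$-close.

Finally, take $\bar{\mathcal A}(\mathcal D_r)=\mathcal U(\mathcal A(\mathcal D_r),\mathcal D_r,\varnothing)$ and average over the coupling. The event that proximity fails adds at most $\rho$. ∎

## 5 Conclusion

Under LWE, the worst-case cost of efficient unlearning from proximity is governed by $\min\{h,\varepsilon R/\delta\}$. Rescheduling the noise cannot remove the dependence on width while keeping a small Rényi budget. Sampling the noisy subspace from the weights does remove it, at a polynomial cost in $1/\delta$ that is nearly necessary.

The results have the following limits.

- The lower bounds are asymptotic and use constructed tasks and learners. We do not claim that SGD produces such networks.
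- The hard networks have a first layer of small operator norm but possibly large Frobenius norm. We do not know whether the dependence on $\delta$ is necessary when that norm is bounded too. We also do not prove that the dependence on depth is optimal.
- We do not treat weight sharing, skip connections or attention, and we do not bound $\Delta(\rho)$ for any training procedure.
- We report no experiments. At $\varepsilon=1$ and $\delta=10^{-5}$, the width-free branch begins only beyond $10^5R$ neurons.

A certificate that goes past this threshold must therefore use more than a distance, the norm $B$ and the margin. One candidate is the way the discrepancy is spread over neurons, since our hard instances concentrate it on a few.

## A Related work

**Certified unlearning.** The closest works are [1, 2], which prove certificates for general networks and assess accuracy empirically. Heinzler et al. [7] calibrate noise to a sensitivity that depends on the retained data, and show that this scale is necessary for additive Gaussian mechanisms. Van Waerebeke et al. [8] and Regehr et al. [9] prove complexity and utility bounds for strongly convex losses. We know of no earlier nearly matching bounds on unlearning for neural networks that cover all efficient algorithms.

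**Sampling and privacy.** Squared-norm sampling comes from randomized linear algebra [10], and importance sampling has been used to compress networks [11, 12]. Dropout and pruning have been linked to privacy in [13, 14]. Bassily et al. [15] obtain private margin bounds for networks that are free of the input dimension but grow with the width. Our additions are the Hellinger-stable masks and their joint analysis with the noise, using the margin of [3].

**Traitor tracing.** Deriving privacy lower bounds from traitor tracing is due to Dwork et al. [16]; see also [17, 18]. Giving each key its own ciphertext and tracing by a hybrid argument are standard in the literature that began with [19]. Tracing in threshold decryption is studied in [20]. Shallow networks have been linked to lattice problems in [21] and, through periodic activations, in [22]. Our construction must also control norms and margin. For this we build a secret-sharing scheme whose decoder is a well-conditioned ReLU layer (Lemma B.1).

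## B Proofs

We write $\mathrm{negl}$ for a negligible quantity. Let $N$ and $J$ be powers of four with $N\ge\lambda^4$ and $NJ\le h$. Set $M=N/4096$.

### B.1 Secret sharing with a well-conditioned decoder

Given $G\in\mathbb R^{M\times N}$, draw a label $y\in\{\pm1\}$ and shares $u\in\{\pm1\}^N$ uniformly and independently. Then draw conditionally independent bits $s_1,\dots,s_M\in\{0,1\}$ with

$$\mathbb E\big[(-1)^{s_t}\mid y,u\big]=y\cos\big(\pi(Gu)_t\big).$$

Let $\psi(v)=(-1)^v$ at integers $|v|\le\lambda^2$ and $\psi(v)=0$ at all other integers. Extend $\psi$ to $\mathbb R$ by linear interpolation.

**Lemma B.1.** *There is a matrix $G$ with $\|G\|_{\rm op}\le3\lambda$ such that:*

1. *With probability $1-\mathrm{negl}$, we have $\frac yM\sum_t\psi((Gu)_t+s_t)\ge\frac14$.*
2. *For every $I\subseteq[N]$ with $|I|\le N/2$, no randomized function of $(u_I,s)$ predicts $y$ with probability above $\frac12+\mathrm{negl}$.*

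*Proof.* Give $G$ independent $\mathcal N(0,\lambda^2/N)$ entries. The standard Gaussian matrix bound gives $\|G\|_{\rm op}\le\lambda(2+\sqrt{M/N})$ with probability at least $1-e^{-N/2}$.

*Decoding.* Fix $(y,u)$. The variables $X_t=(Gu)_t$ are independent $\mathcal N(0,\lambda^2)$. So the terms $y\psi(X_t+s_t)$ are i.i.d. and lie in $[-1,1]$.

When $|X_t|\le\lambda^2-1$, the mean of such a term given $X_t$ is $\cos(\pi X_t)\psi(X_t)$, which has period one on that range. As $\lambda\to\infty$, the overall mean therefore tends to

$$\int_0^1(1-2x)\cos(\pi x)\,dx=\frac4{\pi^2}>0.4.$$

By Hoeffding's inequality, the average is below $0.3$ with probability at most $e^{-M/200}$. By Markov's inequality, for $G$ outside a set of probability $e^{-M/400}$, the failure probability given $G$ is at most $e^{-M/400}$.

*Hiding.* If $X\sim\mathcal N(0,\beta^2)$, the density of $X\bmod1$ is at most $1+1/(\beta\sqrt{2\pi})\le2/\min\{1,\beta\}$. Hence $\operatorname{dist}(X,\mathbb Z)\ge\min\{1,\beta\}/32$ with probability at least $7/8$. Since $|\cos\pi x|\le\exp(-\pi^2\operatorname{dist}(x,\mathbb Z)^2/2)$, on that event

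$$|\cos\pi X|\le\exp\big(-\min\{1,\beta^2\}/256\big).\tag{2}$$

Let $w\in\{-1,0,1\}^M$ have $|w|\ge1$ nonzero entries. The coordinates of $G^\top w$ are independent Gaussians of variance $\lambda^2|w|/N$. By Hoeffding's inequality, at least $3N/4$ of them satisfy (2), except with probability $e^{-N/32}$. As $3^Me^{-N/32}\to0$, we may assume this for all $w$ at once.

For any $|I|\le N/2$, at least $N/4$ of these coordinates lie outside $I$. Thus

$$\prod_{i\notin I}\big|\cos\pi(G^\top w)_i\big|\le\exp\big(-\min\{N,\lambda^2|w|\}/1024\big).\tag{3}$$

Now condition on $(y,u_I)$. For nonempty $F\subseteq[M]$, expanding the cosines gives

$$\mathbb E\prod_{t\in F}(-1)^{s_t}=y^{|F|}\,2^{-|F|}\sum_{w:\ \operatorname{supp}w=F}\mathbb E\,e^{\mathrm i\pi\langle G^\top w,u\rangle}.$$

The modulus of each expectation on the right is the product in (3). The total variation distance of $s$ from uniform is at most the sum of the moduli of these Fourier coefficients. That sum is at most

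$$\big(1+e^{-\lambda^2/1024}\big)^M-1+2^Me^{-N/1024}.$$

This is negligible, because $M\le h$, $\lambda\ge\log h$ and $N\ge\lambda^4$. Since $u_I$ is independent of $y$, part 2 follows.

Fix a $G$ with all these properties. Round its entries, and the probabilities used to draw $s$, to multiples of $2^{-N}$. This changes $\|G\|_{\rm op}$, the decoder's value and the law of $(y,u,s)$ negligibly. The stated bounds still hold, and the law is now efficiently samplable. ∎

### B.2 The task and the network

Let $K=[N]\times[J]$. Draw independent uniform keys $\mathbf k_\kappa\in\mathbb Z_Q^\lambda$ for $\kappa\in K$.

To sample from the task $\mathcal P$, draw $(y,u,s)$ as above, a uniform $r\in\mathbb Z_Q^\lambda$, and independent $\zeta_\kappa\sim\chi$. For $\kappa=(i,j)$, put

$$b_\kappa=\langle\mathbf k_\kappa,r\rangle+\zeta_\kappa+\lfloor Q/2\rfloor\,\mathbf 1[u_i=-1]\ \bmod Q.$$

Represent residues in $\{0,\dots,Q-1\}$. The label is $y$, and the input is

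$$z=\Big(1,\ r,\ \frac b{\sqrt{NJ}},\ \frac s{\sqrt N}\Big),$$

padded with zeros.

**Lemma B.2.** *There is $\Lambda=\lambda^{O(1)}$, with $\Lambda\ge\lambda^2$, such that the following holds whenever $N\ge\Lambda^2$, $4\Lambda N\le R$ and $4\Lambda NJ\le h$. One can efficiently compute from the keys a network $\mathbf x\in\Theta_B$ with margin at least $2m$ on all but a negligible fraction of $\mathcal P$. The network $\mathbf x^{-\kappa}\in\Theta_B$, obtained by using $0$ in place of $\mathbf k_\kappa$, satisfies*

$$\|\mathbf x-\mathbf x^{-\kappa}\|\le\frac{\Lambda m}{\sqrt{NJ}}\le m.$$

*Proof.* Let $V=\lambda Q^2$, and let $v$ range over the integers in $[-V,V]$. Consider a continuous function into $[-1,1]$ that is affine between consecutive integers and vanishes outside $[-V,V]$. It equals $\sum_v\gamma_v(\,\cdot-v)_+$, where the $\gamma_v$ are its second differences, so $|\gamma_v|\le4$.

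We use this for two functions. The first is the decryption function, with coefficients $\gamma_v$. At integers of absolute value below $V$, it equals $1$ within distance $Q/4$ of $Q\mathbb Z$ and $-1$ elsewhere. It maps the integer $b_\kappa-\langle\mathbf k_\kappa,r\rangle$ to $u_i$ for $\kappa=(i,j)$. The second is $\psi$, with coefficients $\gamma'_v$.

*First layer.* For each $\kappa$ and $v$, one neuron computes

$$\frac{(b_\kappa-\langle\mathbf k_\kappa,r\rangle-v)_+}{\sqrt{NJ}}.$$

Further neurons copy the nonnegative inputs $1$ and $s/\sqrt N$. The weights on $b/\sqrt{NJ}$ have operator norm $\sqrt{2V+1}$. The key and threshold weights have squared Frobenius norm at most $(2V+1)(\lambda Q^2+V^2)$. So $\|W_1\|_{\rm op}\le\lambda^{O(1)}$.

*Second layer.* We have $u/\sqrt N=Aa_1$, where row $i$ of $A$ has the entry $\gamma_v/\sqrt J$ at each neuron $((i,j),v)$. The rows have disjoint supports, so $\|A\|_{\rm op}\le4\sqrt{2V+1}$. For each $t\in[M]$ and each $v$, one neuron computes

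$$\frac{((Gu)_t+s_t-v)_+}{\sqrt N}.$$

Thus $W_2$ consists of $2V+1$ stacked copies of $[\,GA\ \ I_M\,]$, together with a column of norm at most $V\sqrt{2V+1}$. Hence $\|W_2\|_{\rm op}\le\lambda^{O(1)}$. Since $W_2$ has $M(2V+1)$ rows, $\|W_2\|_F^2\le\lambda^{O(1)}N$.

*Output.* The weights $\gamma'_v\sqrt N/M$ produce $\frac1M\sum_t\psi((Gu)_t+s_t)$. Their squared norm is at most $16(2V+1)N/M\le\lambda^{O(1)}$.

*Margin.* Padding with zero neurons changes none of these norms. Let $\Gamma=\lambda^{O(1)}$ be an integer that bounds $\|z\|$ and the three operator norms, for all keys. Replacing one layer at a time shows that a weight perturbation of norm $\beta\le1$ changes the output by at most $3\beta(\Gamma+1)^3$.

By Lemma B.1, the margin is therefore at least $m_0=1/(16(\Gamma+1)^3)$ on all but a negligible fraction of $\mathcal P$. Multiply all weights by $2m/m_0$. By positive homogeneity, the margin becomes at least $2m$.

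After this scaling, $\|W_2\|_F^2+\|W_3\|_F^2\le\lambda^{O(1)}Nm^2$. Every layer, including the input, uses at most $\lambda^{O(1)}NJ$ coordinates. A key occurs only in $2V+1$ rows of $W_1$, with total norm at most $\lambda^{O(1)}m/\sqrt{NJ}$. Choose $\Lambda$ to dominate these three factors. Then the network fits the architecture, and $\Lambda Nm^2\le Rm^2/4\le B^2$. ∎

The margin is 1-Lipschitz in the weights. So every network on the segment from $\mathbf x^{-\kappa}$ to $\mathbf x$ lies in $\Theta_B$ and has margin at least $m$ on the same examples.

### B.3 Tracing the keys in a classifier

For $S\subseteq K$, let $\mathcal P_S$ be $\mathcal P$ with each $b_\kappa$, $\kappa\notin S$, replaced by an independent uniform residue. Write $\operatorname{acc}_S(g)$ for the accuracy of a classifier $g$ on $\mathcal P_S$. Set $\omega=1/(8h^2)$.

The procedure $\operatorname{Trace}(g)$ starts with $S=K$ and visits the indices $\kappa$ in a fixed order. At each one, it estimates $\operatorname{acc}_S(g)$ and $\operatorname{acc}_{S\setminus\{\kappa\}}(g)$ from $h/\omega^2$ fresh samples each. It removes $\kappa$ from $S$ if the estimates differ by at most $2\omega$. It returns the final $S$. By Hoeffding's inequality, each estimate is within $\omega$ of its mean except with probability $2e^{-2h}$.

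**Lemma B.3 (Accurate classifiers use many keys).** *For any random classifier $g$, possibly dependent on the keys,*

$$\Pr\Big[\operatorname{acc}_K(g)>\frac12+\frac1h\Big]\le2J\max_\kappa\Pr[\kappa\in\operatorname{Trace}(g)]+\mathrm{negl}.$$

*Proof.* Fix $g$ and the keys, and suppose all estimates are within $\omega$. Each removal then changes the accuracy by at most $4\omega$. So the final set satisfies $\operatorname{acc}_S(g)\ge\operatorname{acc}_K(g)-1/(2h)$.

Suppose also that $|S|\le N/2$, and let $I$ be the set of first coordinates of elements of $S$. Under $\mathcal P_S$, the input is a randomized function of $(u_I,s)$. Lemma B.1 gives $\operatorname{acc}_S(g)\le1/2+\mathrm{negl}$, and hence $\operatorname{acc}_K(g)\le1/2+1/h$.

The probability in the statement is therefore at most $\Pr[|S|>N/2]+\mathrm{negl}$. Apply Markov's inequality, with $\mathbb E|S|\le NJ\max_\kappa\Pr[\kappa\in S]$. ∎

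**Lemma B.4 (Erased keys are not recovered).** *Suppose $g$ is computed efficiently from $\kappa$, $\mathbf x^{-\kappa}$ and $\operatorname{poly}(h)$ samples of $\mathcal P$. Then $\Pr[\kappa\in\operatorname{Trace}(g)]$ is negligible, uniformly in $\kappa$. The probability includes the choice of keys.*

*Proof.* For each $h$, fix the worst index $\kappa=(i,j)$. We build an LWE distinguisher. It draws all the other keys and computes $\mathbf x^{-\kappa}$. It then simulates the data, the computation of $g$ and the tracing.

Whenever it needs a sample with a genuine $b_\kappa$, it takes a fresh challenge pair $(r,\beta)$ and sets $b_\kappa=\beta+\lfloor Q/2\rfloor\mathbf 1[u_i=-1]\bmod Q$. It generates everything else itself, using the same $r$. It accepts if $\kappa$ is in the returned set.

On LWE pairs, the simulation is exact. On uniform pairs, the two distributions compared at step $\kappa$ are identical, so it accepts with probability at most $4e^{-2h}$. The distinguisher is efficient, and Assumption 2.5 gives the claim. ∎

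### B.4 Proofs of Theorems 3.2–3.4

Let $N$ be the largest power of four not exceeding $\min\{R,h\}/(4\Lambda)$. Choose $C$ so that $\lambda^C\ge320\Lambda^3$. Then $N\ge\min\{R,h\}/(16\Lambda)\ge\Lambda^2$.

For fixed keys and data, checking whether $\kappa\in\operatorname{Trace}(\cdot)$ is a randomized test of the unlearner's output. The certificates therefore apply to it.

*Proof of Theorem 3.2.* Let $J$ be the largest power of four not exceeding $h/(4\Lambda N)$. Then $NJ\ge h/(16\Lambda)$, so

$$\|\mathbf x-\mathbf x^{-\kappa}\|\le4\Lambda^{3/2}m/\sqrt h\le\Delta.$$

Fix the keys and data. Let $\beta$ and $\beta'$ be the probabilities that $\kappa$ is traced from $\mathcal U(\mathbf x,\mathcal D,\mathcal D_f)$ and from $\mathcal U(\mathbf x^{-\kappa},\mathcal D_r,\varnothing)$, respectively. Hölder's inequality and the Rényi bound give

$$\beta\le\big(e^{\varepsilon^{\text{rényi}}}\beta'\big)^{1-1/q}.$$

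Now average over the keys and data. By Lemma B.4, $\mathbb E\beta'$ is negligible. Since $e^{\varepsilon^{\text{rényi}}}\le\operatorname{poly}(h)$, Jensen's inequality shows that $\mathbb E\beta$ is negligible too. Lemma B.3 finishes the proof. ∎

*Proof of Theorem 3.3.* Let $J$ be the largest power of four not exceeding $\min\{\varepsilon/(400\delta),\,h/(4\Lambda N)\}$. This minimum is at least one, and

$$NJ\ge\frac1{64\Lambda}\min\Big\{\frac{\varepsilon R}{400\delta},\,h\Big\}\ge\frac{d_{\rm eff}}{160^2\Lambda}.$$

Put $T=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$. Fix $\kappa$, and let $\mathbf x_t=\mathbf x^{-\kappa}+\frac tT(\mathbf x-\mathbf x^{-\kappa})$ for $0\le t\le T$. Consecutive points satisfy

$$\|\mathbf x_t-\mathbf x_{t-1}\|\le\frac{2\varepsilon\Lambda m}{\sqrt{NJ}}\le320\Lambda^{3/2}\Delta^\star\le\Delta.\tag{4}$$

Fix the keys and data. Take any $\mathbf v,\mathbf v'\in\Theta_B$ within distance $\Delta$. The learner that returns $\mathbf v$ on $\mathcal D$, and $\mathbf v'$ on every other dataset, has discrepancy at most $\Delta$. Apply its certificate to the requests $(\mathcal D,\mathcal D_f)$ and $(\mathcal D_r,\varnothing)$. It follows that $\mathcal U(\mathbf v,\mathcal D,\mathcal D_f)$ and $\mathcal U(\mathbf v',\mathcal D_r,\varnothing)$ are both $(\varepsilon,\delta)$-close to one common law.

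Let $g_t=\mathcal U(\mathbf x_t,\mathcal D,\mathcal D_f)$ when $T-t$ is even, and $g_t=\mathcal U(\mathbf x_t,\mathcal D_r,\varnothing)$ otherwise. Put $\beta_t=\Pr[\kappa\in\operatorname{Trace}(g_t)]$. By (4) and the previous paragraph,

$$\beta_t\le e^\varepsilon(e^\varepsilon\beta_{t-1}+\delta)+\delta.$$

Iterating gives

$$\beta_T\le e^{2T\varepsilon}(\beta_0+2T\delta)\le e^2\beta_0+\frac{15\delta}{\varepsilon}.$$

Average over the keys and data. By Lemma B.4, $\mathbb E\beta_0$ is negligible. The classifier $g_T=\mathcal U(\mathbf x,\mathcal D,\mathcal D_f)$ is the same for every $\kappa$. By Lemma B.3, its accuracy exceeds $1/2+1/h$ with probability at most

$$\frac{30J\delta}{\varepsilon}+\mathrm{negl}\le0.075+\mathrm{negl}<0.1.\qquad∎$$

*Proof of Theorem 3.4.* Take $J$ as in the previous proof, with $\varepsilon=1$. Then $T=1$, so (4) gives $\|\mathbf x-\mathbf x^{-\kappa}\|\le\Delta$. Fix distinct *marker* examples $o_\kappa$, $\kappa\in K$, whose first input coordinate is $0$.

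The learner $\mathcal A^*$ handles each $\kappa$ separately. It searches $\mathbb Z_Q^\lambda$ for the first $\mathbf k$ such that $b_\kappa-\langle\mathbf k,r\rangle$ is within $Q/16$ of $0$ or $\lfloor Q/2\rfloor$, modulo $Q$, on every example in the format of Section B.2. If there is none, or if $o_\kappa$ is in the dataset, it uses $\mathbf k=0$. It outputs the network of Lemma B.2 for the resulting keys. Its description does not depend on the true keys.

Let $\mathcal D_r\sim\mathcal P^h$. The true key always passes the test. Since $Q$ is prime, a wrong key passes on one example with probability at most $2(Q/8+1)/Q\le1/2$. So, except with negligible probability $NJQ^\lambda2^{-h}$,

$$\mathcal A^*(\mathcal D_r)=\mathbf x\qquad\text{and}\qquad\mathcal A^*(\mathcal D_r\cup\{o_\kappa\})=\mathbf x^{-\kappa}\quad\text{for every }\kappa.$$

Fix $\kappa_0\in K$ and take the request $(\mathcal D_r\cup\{o_{\kappa_0}\},\{o_{\kappa_0}\})$. Part 1 follows from Lemma B.2.

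For part 2, let $g_\kappa=\mathcal U(\mathbf x^{-\kappa},\mathcal D_r\cup\{o_\kappa\},\{o_\kappa\})$. On the event above, every $g_\kappa$ is $(1,\delta)$-close to the same law $\bar{\mathcal A}(\mathcal D_r)$. Hence, for every $\kappa$,

$$\Pr[\kappa\in\operatorname{Trace}(g_{\kappa_0})]\le e^2\Pr[\kappa\in\operatorname{Trace}(g_\kappa)]+(e+1)\delta+\mathrm{negl}\le4\delta+\mathrm{negl},$$

where the last step uses Lemma B.4. By Lemma B.3, the accuracy of $g_{\kappa_0}$ exceeds $1/2+1/h$ with probability at most $8J\delta+\mathrm{negl}<0.1$. ∎
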